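# Optimization over Closed Sets: Characterization of Structural Stability in Cohomology

Claude

*Autonomous unpublished manuscript*

**Abstract.** For an arbitrary closed set $K\subset\mathbb R^m$ we consider problems with $C^2$-data and compact feasible set,

$$\mathcal P(f,G):\ \text{Min } f(x)\ \text{ on }\ M[G]=\{x\in\mathbb R^n\mid G(x)\in K\}.$$

Such a problem is called H-stable if small $C^2$-perturbations preserve the integral cohomology of all lower level sets, up to a reparametrization of the levels. The isomorphisms must respect the inclusions of these sets into each other and into any prescribed neighbourhood of $M[G]$. With multipliers taken from the microsupport of $K$, we consider three conditions:

C1. No nonzero multiplier annihilates $DG$ at a feasible point.
C2. All stationary points have Kojima's strong stability property.
C3. The function $f$ is injective on the set of stationary points.

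For every closed $K$ these conditions imply H-stability. They are also necessary if $K$ is semialgebraic, or if the problem has finitely many critical levels and the cohomology of $M[G]$ is finitely generated. For finite unions of rational polyhedra and rational polynomial data, H-stability is decidable. In contrast, structural stability by homeomorphisms, which Jongen and Weber characterized for nonlinear programs, is undecidable in this class.

**Mathematics Subject Classification.** 90C31, 49J52, 35A27.

**Key words.** Structural stability, constraint qualification, strong stability (Kojima), T-stationarity, microsupport, undecidability.

## 1. Introduction, Main Result

Throughout, $K$ is a fixed nonempty closed subset of $\mathbb R^m$, and $f:\mathbb R^n\to\mathbb R$ and $G:\mathbb R^n\to\mathbb R^m$ are of class $C^2$. These data define the problem

$$\mathcal P(f,G):\ \text{Minimize } f \text{ on } M[G]=G^{-1}(K),\tag{1.1}$$

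with lower level sets

$$\mathcal L^t=\mathcal L^t(f,G)=\{x\in M[G]\mid f(x)\le t\}.\tag{1.2}$$

Neighbourhoods of $(f,G)$ refer to the strong (Whitney) $C^2$-topology. A base neighbourhood $\mathcal O$ is given by a continuous bound $\varepsilon(x)>0$ on the perturbation and its derivatives up to order two. We write $\frac12\mathcal O$ for the neighbourhood given by $\varepsilon/2$. The set $K$ is never perturbed.

DEFINITION 1.1 ([1], [2]). An *equivalence* from $\mathcal P(f,G)$ to $\mathcal P(\tilde f,\tilde G)$ consists of an increasing homeomorphism $\psi$ of $\mathbb R$ and homeomorphisms $\phi_t$ of $\mathbb R^n$, jointly continuous in $(t,x)$, such that $\phi_t[\mathcal L^t(f,G)]=\mathcal L^{\psi(t)}(\tilde f,\tilde G)$ for all $t$. A problem that is equivalent to all problems in some neighbourhood is *structurally stable*. □

Nonlinear programs correspond to $K=\{0\}^r\times[0,\infty)^s$ with $r<n$. Jongen and Weber [1], completing work of Guddat and Jongen [2], characterized their structural stability when the feasible set is compact. It amounts to the Mangasarian–Fromovitz constraint qualification, strong stability of the Kuhn–Tucker points, and distinctness of their values.

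Semidefinite, complementarity, vanishing, disjunctive and rank constraints lead to other sets $K$. We ask whether the principle of [1] holds for all sets at once. With homeomorphisms there can be no effective criterion, even for nonconvex polyhedra (Theorem 1.2). In cohomology the principle holds in great generality. Let $H^*$ denote Čech cohomology with integer coefficients.

DEFINITION 1.2. Let $U$ be an open set containing $M[G]$ and $M[\tilde G]$. The two problems are *H-equivalent in $U$* if there are an increasing homeomorphism $\psi$ of $\mathbb R$ and graded isomorphisms

$$\Phi_t:H^*(\mathcal L^t(f,G))\to H^*(\mathcal L^{\psi(t)}(\tilde f,\tilde G)),\qquad t\in\mathbb R,$$

with the following properties:

H1. They commute with the restriction maps between lower level sets.
H2. They commute with the restriction maps from $H^*(U)$.

We call $\mathcal P(f,G)$ *H-stable* if, for every open $U\supset M[G]$, it is H-equivalent in $U$ to all problems in some neighbourhood. □

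An equivalence yields isomorphisms with H1, because the maps $\phi_\tau|\mathcal L^s$, $s\le\tau\le t$, form a homotopy. It also yields H2 if $M[G]$ is compact and the $\phi_t$ move its points sufficiently little. Thus H2 expresses the classical requirement that a small perturbation be absorbed by a small displacement.

DEFINITION 1.3. A level $c$ is *regular* if $H^*(\mathcal L^b)\to H^*(\mathcal L^a)$ is an isomorphism for all $a\le b$ near $c$. Otherwise it is *critical*. The problem has *finite type* if it has finitely many critical levels and $H^*(M[G])$ is finitely generated. □

MAIN THEOREM. *Let $K$ be closed and $M[G]$ compact. Consider the conditions:*

C1. *The constraint qualification CQ holds throughout $M[G]$.*
C2. *All stationary points of $\mathcal P(f,G)$ are strongly stable.*
C3. *The function $f$ is injective on the set of stationary points.*

(a) *Conditions C1–C3 imply that $\mathcal P(f,G)$ is H-stable.*

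(b) *If $\mathcal P(f,G)$ is H-stable and of finite type, then C1–C3 hold.*

(c) *If $K$ is semialgebraic, then $\mathcal P(f,G)$ is H-stable if and only if C1–C3 hold.* □

The terms in C1–C3 rest on a single normal cone, the microsupport of Kashiwara and Schapira [3]. Open balls are denoted by $B(z,\rho)$.

DEFINITION 1.4. Consider all pairs $(z,\nabla\varphi(z))$, where $z\in K$, $\varphi$ is $C^1$ near $z$, $\varphi(z)=0$, and the restriction map

$$\varinjlim_{\rho\to0}H^*(K\cap B(z,\rho))\to\varinjlim_{\rho\to0}H^*(K\cap B(z,\rho)\cap\{\varphi<0\})$$

is not an isomorphism. The closure of this set of pairs is the graph of a cone-valued map $y\mapsto\Lambda(y)$. □

DEFINITION 1.5. *CQ* holds at $x\in M[G]$ if $DG(x)^T\eta\neq0$ for all nonzero $\eta\in\Lambda(G(x))$. The point $x$ is *stationary*, with *multiplier* $\eta$, if

$$\nabla f(x)=DG(x)^T\eta,\qquad \eta\in\Lambda(G(x)).\tag{1.3}$$

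In this case $f(x)$ is a *stationary value*. □

DEFINITION 1.6 (cf. Kojima [4]). A stationary point $\bar x$ is *strongly stable* if there is $\bar\delta>0$ with the following property. For every $\delta\in(0,\bar\delta]$, each problem that is sufficiently close to $\mathcal P(f,G)$ in the $C^2$-norm on $B(\bar x,\bar\delta)$ has exactly one stationary point in that ball, and this point lies in $B(\bar x,\delta)$. □

For nonlinear programs, CQ is the Mangasarian–Fromovitz condition and (1.3) is the Kuhn–Tucker system (Lemma 2.2). Hence, by (c) and [1], H-stability and structural stability coincide for nonlinear programs with compact feasible set.

Condition C2 can be replaced by a condition on the unperturbed data.

DEFINITION 1.7. Let $\bar x$ be stationary, $\bar y=G(\bar x)$ and $A=DG(\bar x)$. A unit vector $d$ is a *singular direction* at $\bar x$ if there are multipliers $\eta,\eta'$ of $\bar x$, numbers $\tau_k\downarrow0$, and points $(y_k,\eta_k)\to(\bar y,\eta)$ and $(y'_k,\eta'_k)\to(\bar y,\eta')$ in the graph of $\Lambda$ such that

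$$u_k\to Ad,\qquad u_k\cdot w_k\to d^TLd,\qquad \frac{A^Tw_k-Ld}{1+|w_k|}\to0.\tag{1.4}$$

Here $u_k=(y_k'-y_k)/\tau_k$, $w_k=(\eta_k'-\eta_k)/\tau_k$, and $L$ is the Hessian of $f-\frac12(\eta+\eta')\cdot G$ at $\bar x$. □

THEOREM 1.1. *Let $K$ be closed and $M[G]$ compact, and assume C1. The following are equivalent.*

(i) *All problems in some neighbourhood of $(f,G)$ have the same finite number of critical levels.*

(ii) *C2 and C3 hold.*

(iii) *C3 holds, and no stationary point has a singular direction.* □

In particular, property H2 is needed in the Main Theorem only to obtain C1.

THEOREM 1.2. (i) *There is an algorithm that decides H-stability when $K$ is a finite union of rational convex polyhedra, $f$ and $G$ are rational polynomials, and $M[G]$ is compact.*

(ii) *No algorithm decides structural stability in the sense of Definition 1.1 for this class. This remains so if $K\subset\mathbb R^{15}$ is a finite union of rational simplices, $G(x)=x$ and $f(x)=x_{15}$.* □

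Two examples mark the limits of the Main Theorem.

First, finite type cannot be omitted from (b). Let $K\subset\mathbb R$ be the Cantor set and $f(x)=G(x)=x$. The maps $\phi_t=\tilde G^{-1}$ and $\psi=\tilde f\circ\tilde G^{-1}$ show H-stability. But the right endpoints of the gaps are stationary and are not isolated from one another, so C2 fails.

Second, (a) cannot be upgraded to homeomorphisms. Let $K=\{|y_1|\le|y_2|\}\subset\mathbb R^2$, $G(x)=(x,0)$ and $f(x)=x$. Every nearby problem minimizes an increasing function on a nonempty compact interval, so the problem is H-stable. But this interval is a point for $G$ and has positive length for $G+(0,\varepsilon)$.

Earlier characterizations concern particular constraint classes. Besides [1] and [2], see [5] for semi-infinite programs and [6] for the stability of feasible sets. The topologically relevant notion of stationarity, called T-stationarity, has likewise been found class by class, for example in [7] for complementarity constraints. Shikhman [8] compares five classes and doubts that a nonsmooth calculus can produce T-stationarity in general. Section 2 recovers all five notions from (1.3). Stratified Morse theory ([9], [10]) gives sufficient conditions for stability under transversality and nondegeneracy assumptions, which C1–C3 do not require.

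The use of the microsupport in nonsmooth analysis is due to Vichery [11], who defined a subdifferential with it. Lemma 2.1 below is a form of the Legendre transformation of sheaves used there and by Tamarkin [12]. Lemma 3.3 adapts the interleaving idea of persistence theory [13]. Definition 1.7 is in the spirit of the two-point derivatives in [14].

Section 2 studies the cone $\Lambda$. Section 3 proves part (a), Section 4 proves Theorem 1.1, and Section 5 proves parts (b) and (c). Theorem 1.2 is proved in Section 6.

## 2. The Normal Cone

We write $H_c^*$ for cohomology with compact supports, so that $H^*(X,Y)=H_c^*(X\setminus Y)$ for a compact pair. We use the following standard facts.

- *Continuity.* The cohomology of a compact set is the direct limit over its open neighbourhoods. It is also the direct limit over any decreasing family of compact sets having that intersection.
- *Base change.* The stalks of a direct image $R\pi_!$ of the constant sheaf are the groups $H_c^*$ of the fibres. In particular, if these all vanish, so does $H_c^*$ of the total space.

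For a locally closed set $S$, let $\mathbb Z_S$ be the constant sheaf on $S$, extended by zero. Let $\Lambda_S(z)$ be the fibre at $z$ of its microsupport $SS(\mathbb Z_S)$. Definition 1.4 says that $\Lambda=\Lambda_K$. We need the following results of [3], where $F$ is a bounded complex of sheaves.

**S1** (5.1.1–5.1.3). $SS(F)$ is closed, is a cone in each fibre, and is determined locally. It transforms as a set of covectors under $C^1$-diffeomorphisms. Moreover, $(z,0)\in SS(F)$ if and only if $z$ lies in the closed support of $F$.

**S2** (5.4.1, 5.4.4, 5.4.5). We have $\Lambda_{S\times S'}\subset\Lambda_S\times\Lambda_{S'}$, with equality if $S'$ is a linear subspace.

**S3** (5.4.13). Let $\Gamma$ be a $C^1$-map with $D\Gamma(z)^T\zeta\ne0$ for all $z$ and all nonzero $\zeta\in\Lambda_S(\Gamma(z))$. Then $\Lambda_{\Gamma^{-1}(S)}(z)\subset D\Gamma(z)^T\Lambda_S(\Gamma(z))$. Class $C^1$ suffices here, since the diffeomorphism $(z,y)\mapsto(z,y+\Gamma(z))$ reduces the statement to the inclusion of $\{y=0\}$.

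**S4** (5.4.4). Let $\pi(x,p)=p$ be proper on the support of $F$. If $(p,\sigma)\in SS(R\pi_!F)$, then $((x,p),(0,\sigma))\in SS(F)$ for some $x$.

**S5** (5.4.5). The cohomology sheaves of $F$ are locally constant along the fibres of a linear projection if and only if all covectors in $SS(F)$ annihilate these fibres. In particular, they are locally constant if $SS(F)$ lies in the zero section.

**S6** (2.7.2, applied to intervals). Let $F$ be defined on an open interval containing $[a,b]$, and let all covectors in $SS(F)$ be nonnegative. Then $R\Gamma([a,b];F)\to F_b$ is an isomorphism.

**S7** (3.7.8, 3.7.15, 5.5.5). Let $C$ be locally closed and invariant under positive scaling. The Fourier–Sato transform of $\mathbb Z_C$ is

$$\mathbb Z_C^\wedge=R\pi_!\,\mathbb Z_{\{(v,w)\mid v\in C,\ v\cdot w\le0\}},\qquad \pi(v,w)=w.$$

We have $(v,w)\in SS(\mathbb Z_C)$ if and only if $(w,-v)\in SS(\mathbb Z_C^\wedge)$. The transform commutes with exterior tensor products.

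Statements S3 and S4 are only upper bounds. The next lemma supplies the lower bound on which all our necessity arguments rest.

LEMMA 2.1. *Let $S\subset\mathbb R^N$ be compact, $\bar\zeta\in\Lambda_S(\bar z)$ and $\bar t=\bar\zeta\cdot\bar z$. Then there are triples $(\zeta,a,b)$ arbitrarily close to $(\bar\zeta,\bar t,\bar t)$ with $a<b$ and*

$$H_c^*(\{z\in S\mid a<\zeta\cdot z\le b\})\neq0.\tag{2.1}$$

*Proof.* Put $E=\{(z,\zeta,t)\mid z\in S,\ \zeta\cdot z\le t\}$. Let $F$ be the direct image of $\mathbb Z_E$ on the $(\zeta,t)$-space.

Consider $C=\{\lambda(z,-1)\mid z\in S,\ \lambda>0\}$. The set occurring in S7 is then $E\times(0,\infty)$, so $\mathbb Z_C^\wedge$ equals $F$ up to a shift of degree. In the coordinates $(z,\lambda)$, the set $C$ is $S\times(0,\infty)$. By S1 and S2, $(\bar\zeta,\bar t)\in\Lambda_C(\bar z,-1)$. Hence S7 gives

$$((\bar\zeta,\bar t),(-\bar z,1))\in SS(F).\tag{2.2}$$

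Suppose that the groups (2.1) vanish for all nearby triples, and fix such a triple. The part of $E$ over $\{\zeta\}\times[a,b]$ projects by a homotopy equivalence onto $S\cap\{\zeta\cdot z\le b\}$. By assumption, its cohomology therefore restricts isomorphically to that of each fibre. So $F$ is constant on $\{\zeta\}\times[a,b]$. By S5, the covectors of $SS(F)$ near $(\bar\zeta,\bar t)$ have last component zero. This contradicts (2.2). □

LEMMA 2.2. (i) *If $K$ is convex, then $\Lambda(y)=\{\eta\mid \eta\cdot(z-y)\ge0 \text{ for all } z\in K\}$ for $y\in K$.*

(ii) *If $K$ is a closed cone, then $\Lambda(0)$ is the closure of the set of those $\eta$ for which*

$$\{z\in K\mid |z|=1,\ \eta\cdot z\le0\}\tag{2.3}$$

*does not have the cohomology of a point.*

Both statements are standard in sheaf theory; for (ii) compare [11, Remark 3.18].

*Proof.* (i) If $y$ minimizes $\eta\cdot z$ on $K$, use $\varphi(z)=\eta\cdot(z-y)$ in Definition 1.4. Conversely, let $\eta\in\Lambda(y)$ and apply Lemma 2.1 to $S=K\cap\overline{B(y,1)}$. By convexity, (2.1) forces $a<\min_S\zeta\cdot z\le b$. In the limit, $y$ minimizes $\eta\cdot z$ on $S$, hence on $K$.

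(ii) By S1 and S7, $\Lambda(0)$ is the support of $\mathbb Z_K^\wedge$. The stalk at $\eta$ is $H_c^*(K\cap\{\eta\cdot z\le0\})$. Up to a shift, this is the reduced cohomology of (2.3). □

For the five planar cones of [8], the set (2.3) is a finite union of arcs and points. Counting its components gives the following table.

| Constraint | $K$ | $\Lambda(0)$ |
|---|---|---|
| complementarity | $y_1,y_2\ge0,\ y_1y_2=0$ | $\eta_1\eta_2\ge0$ |
| vanishing | $y_1\ge0,\ y_1y_2\le0$ | $\eta_1\eta_2\ge0,\ \eta_2\le0$ |
| orthogonality type | $y_2\ge0,\ y_1y_2=0$ | $\eta_1=0$ or $\eta_2\le0$ |
| switching | $y_1y_2=0$ | $\mathbb R^2$ |
| disjunctive | $y_1\ge0$ or $y_2\ge0$ | $\eta_1,\eta_2\ge0$ |

The stalks of the transforms of planar polyhedral cones are free abelian groups. So S7 and the Künneth formula show that, for a product of these sets, $\Lambda$ is the product of the individual cones. The resulting conditions are exactly those of T-stationarity in [8, Definition 4].

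## 3. Global Construction, Sufficiency of C1–C3

From now on $M[G]$ is compact, and $U$ is a bounded open neighbourhood of it. The continuous function

$$\varepsilon(x)=\operatorname{dist}(G(x),K)+\operatorname{dist}(x,\mathbb R^n\setminus U)$$

is positive, and $|\tilde G-G|<\varepsilon$ implies $M[\tilde G]\subset U$. All neighbourhoods of $(f,G)$ will be taken this small.

A polynomial perturbation is always understood to be multiplied by a fixed compactly supported smooth function that equals 1 near $\overline U$. Small coefficients then give a small perturbation in the strong topology.

LEMMA 3.1. *Assume C1.*

(i) *There are $\kappa>0$ and a neighbourhood of $(f,G)$ on which $|\eta|\le\kappa|D\tilde G(x)^T\eta|$ for all $x\in M[\tilde G]$ and $\eta\in\Lambda(\tilde G(x))$. In particular, C1 is an open condition.*

(ii) *Let $x_k\to\bar x$, where $x_k$ is stationary for $\mathcal P(f_k,G_k)$ with multiplier $\eta_k$. Suppose that the values and first derivatives of $(f_k-f,G_k-G)$ at $x_k$ tend to zero. Then $(\eta_k)$ is bounded, $\bar x$ is stationary, and each cluster point of $(\eta_k)$ is a multiplier of $\bar x$.*

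*Proof.* If (i) failed, or if $(\eta_k)$ were unbounded, we could normalize the multipliers and pass to a limit. Since the graph of $\Lambda$ is closed, the limit would violate CQ at a point of $M[G]$. The remaining assertions follow by passing to the limit in (1.3). □

Thus, under C1, the stationary points form a compact set, and those of nearby problems lie close to it.

The next lemma builds on the observation in [1, Lemma 3.1] that stationarity is the failure of the constraint qualification for a lower level set.

LEMMA 3.2. *Let $P\subset\mathbb R^d$ be open, and let $(h_p,G_p)$, $p\in P$, be problem data that are jointly $C^1$ in $(x,p)$. Assume that all $M[G_p]$ lie in one bounded set and satisfy C1. Put*

$$W=\{(x,p)\mid x\in M[G_p],\ h_p(x)\le0\},$$

*and let $W_Q$ be the part of $W$ over $Q\subset P$. Call $(x,p,\eta)$ a contact if $h_p(x)=0$ and $x$ is stationary for $\mathcal P(h_p,G_p)$ with multiplier $\eta$.*

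(i) *If there is no contact, then $H^*(W_Q)\to H^*(W_p)$ is an isomorphism for every compact arc $Q\subset P$ and every $p\in Q$.*

(ii) *If $d=1$ and $\eta\cdot\partial_pG_p(x)-\partial_ph_p(x)>0$ at every contact, then $H^*(W_{[a,b]})\to H^*(W_b)$ is an isomorphism for every $[a,b]\subset P$.*

*Proof.* We have $W=\Gamma^{-1}(K\times[0,\infty))$ with $\Gamma(x,p)=(G_p(x),-h_p(x))$. By S2 and Lemma 2.2(i), a covector $(\eta,\lambda)$ of $K\times[0,\infty)$ at $\Gamma(x,p)$ satisfies $\eta\in\Lambda(G_p(x))$, $\lambda\ge0$ and $\lambda h_p(x)=0$. Its image under $D\Gamma^T$ is

$$\big(D_xG_p^T\eta-\lambda\nabla_xh_p,\ \ D_pG_p^T\eta-\lambda\nabla_ph_p\big).$$

Suppose that $(\eta,\lambda)\ne0$ and the first component vanishes. Then $\lambda>0$ by C1, and $(x,p,\eta/\lambda)$ is a contact. In case (i) this cannot happen. In case (ii) the second component is then positive. So S3 applies in both cases.

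Let $F$ be the direct image of $\mathbb Z_W$ on $P$. By S3 and S4, $SS(F)$ lies in the zero section in case (i), and it consists of nonnegative covectors in case (ii). The assertions follow from S5 and S6. □

We record three facts about critical levels.

**L1.** *Under C1, every critical level is a stationary value.*

Indeed, the complement $P$ of the set of stationary values is open. Apply Lemma 3.2(i) with $h_p=f-p$ to $[a,b]\subset P$. The projection $W_{[a,b]}\to\mathcal L^b$ is a homotopy equivalence, and its restriction to $W_a$ is the inclusion $\mathcal L^a\subset\mathcal L^b$.

**L2.** *If $[a,b]$ contains no critical level, then $H^*(\mathcal L^b,\mathcal L^a)=0$.*

This follows by subdividing $[a,b]$.

**L3.** *If $c\in(a,b)$ is the only critical level in $[a,b]$, then $H^*(\mathcal L^b,\mathcal L^a)\ne0$.*

Otherwise, by L2, all restriction maps between levels in $[a,b]\setminus\{c\}$ would be isomorphisms. Since $H^*(\mathcal L^c)=\varinjlim_{t\downarrow c}H^*(\mathcal L^t)$, the level $c$ would be regular.

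*Proof of the Main Theorem, part (a).* It suffices to treat bounded $U$. By C2 and compactness there are finitely many stationary points $x_1,\dots,x_l$. By C3 we may order their values as $c_1<\dots<c_l$.

By C2 and Lemma 3.1 there is a base neighbourhood $\mathcal O$ in which every problem satisfies C1 and has exactly $l$ stationary points, one near each $x_i$, with values in the same strict order. For $(\tilde f,\tilde G)\in\frac12\mathcal O$ put

$$(f_s,G_s)=(1-s)(f,G)+s(\tilde f,\tilde G),\qquad |s|<2.\tag{3.1}$$

These problems lie in $\mathcal O$. Their stationary values $c_1(s)<\dots<c_l(s)$ are continuous in $s$, by Lemma 3.1(ii) and uniqueness.

Let $\psi_s$ map each $c_i$ to $c_i(s)$, be affine between consecutive $c_i$, and have slope 1 outside $[c_1,c_l]$. If $l=0$, let $\psi_s$ be the identity. Consider the compact sets

$$X^t=\{(x,s)\mid 0\le s\le1,\ x\in\mathcal L^{\psi_s(t)}(f_s,G_s)\}\subset U\times[0,1].$$

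We claim that the restriction $r^t_s$ from $H^*(X^t)$ to the cohomology of the slice at $s$ is an isomorphism.

If $t\notin\{c_1,\dots,c_l\}$, apply Lemma 3.2(i) with

$$p=(s,\tau),\qquad h_p=f_s-\tau,\qquad P=\{(s,\tau)\mid |s|<2,\ \tau\ne c_i(s)\text{ for all } i\},$$

and with $Q$ the graph of $s\mapsto\psi_s(t)$ over $[0,1]$. If $t=c_i$, then $X^t$ and its slices are the intersections of the corresponding sets for $t'>t$. So the claim follows by continuity of cohomology.

Put $\psi=\psi_1$ and $\Phi_t=r_1^t\circ(r_0^t)^{-1}$. Property H1 holds because the sets $X^t$ increase with $t$. Property H2 holds because both restrictions from $H^*(U)$ factor through the projection $X^t\to U$. □

LEMMA 3.3. *Assume C1, and let $c$ be an isolated critical level. For every $\varepsilon>0$, all sufficiently close problems have a critical level in $[c-\varepsilon,c+\varepsilon]$.*

*Proof.* We may assume that $c$ is the only critical level in this interval. Put $\delta=\varepsilon/3$, $a=c-3\delta$ and $b=c+\delta$, and use the family (3.1). Its multipliers are uniformly bounded by Lemma 3.1(i). For a sufficiently small perturbation we therefore have

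$$|\eta\cdot(\tilde G-G)(x)-(\tilde f-f)(x)|<\delta\tag{3.2}$$

at every stationary point $x$ of every $\mathcal P(f_s,G_s)$, for every multiplier $\eta$. With $0\le s\le1$, define

$$Y^t=\{(x,s)\mid x\in\mathcal L^{t+\delta s}(f_s,G_s)\}\ \subset\ Z^t=\{(x,s)\mid x\in\mathcal L^{t+\delta(2-s)}(f_s,G_s)\}.$$

By (3.2), Lemma 3.2(ii) applies to $Y^t$ with $p=s$, and to $Z^t$ with $p=1-s$. With the five lemma we obtain restriction isomorphisms

$$H^*(Y^b,Y^a)\cong H^*\big(\mathcal L^{b+\delta}(\tilde f,\tilde G),\mathcal L^{a+\delta}(\tilde f,\tilde G)\big),\tag{3.3}$$

$$H^*(Z^b,Z^a)\cong H^*(\mathcal L^{b+2\delta},\mathcal L^{a+2\delta})\cong H^*(\mathcal L^b,\mathcal L^a).\tag{3.4}$$

The last isomorphism comes from L2, and its target is nonzero by L3. The composite (3.4) factors through $H^*(Y^b,Y^a)$, because $(\mathcal L^b,\mathcal L^a)$ is the slice of $(Y^b,Y^a)$ at $s=0$. Hence the groups (3.3) are nonzero. By L2, the perturbed problem has a critical level in $[c-2\delta,c+2\delta]$. □

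## 4. Stationary Points under Perturbation

A stationary value need not be a critical level. It can, however, always be approximated by critical levels of perturbed problems.

LEMMA 4.1. *Let $\bar x$ be stationary and $\varepsilon>0$. Every neighbourhood of $(f,G)$ contains a problem with a critical level in $(f(\bar x)-\varepsilon,f(\bar x)+\varepsilon)$.*

*Proof.* Let $\eta$ be a multiplier of $\bar x$. Choose $r>0$ with $r(|\eta|+1)<\varepsilon/2$, so small that $(f+\xi\cdot x,\,G+y)$ lies in the given neighbourhood whenever $|\xi|,|y|\le r$. Consider the compact set

$$S=\{(x,y,f(x))\mid x\in\overline U,\ |y|\le r,\ G(x)+y\in K\}.$$

Near $\bar z=(\bar x,0,f(\bar x))$, the diffeomorphism $(x,y,u)\mapsto(x,G(x)+y,u-f(x))$ maps $S$ onto $\mathbb R^n\times K\times\{0\}$. By S1 and S2,

$$(0,\eta,1)=(DG(\bar x)^T\eta-\nabla f(\bar x),\ \eta,\ 1)\in\Lambda_S(\bar z).$$

Apply Lemma 2.1 and normalize the last component of $\zeta$ to 1. We obtain $\xi$, $\eta'$ and $a<b$, with $|\xi|\le r$, $|\eta'-\eta|<1$ and $a,b$ within $\varepsilon/2$ of $f(\bar x)$, such that

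$$H_c^*\big(S\cap\{a<\xi\cdot x+\eta'\cdot y+u\le b\}\big)\ne0.$$

Project this set to the $y$-space. Some fibre has nonzero $H_c^*$. This fibre is

$$\{x\in M[G+y]\mid a-\eta'\cdot y<f(x)+\xi\cdot x\le b-\eta'\cdot y\}.$$

By L2, the problem $\mathcal P(f+\xi\cdot x,G+y)$ has a critical level in $[a-\eta'\cdot y,\,b-\eta'\cdot y]$. □

We say that a stationary point $\bar x$ *splits* if, for every $\delta>0$, every neighbourhood of $(f,G)$ contains a problem with two distinct stationary points in $B(\bar x,\delta)$.

LEMMA 4.2. *Assume C1. A stationary point splits if and only if it has a singular direction.*

*Proof.* Suppose that $\bar x$ splits. Take $(f_k,G_k)\to(f,G)$ in $C^2(\overline U)$, with distinct stationary points $x_k,x_k'\to\bar x$ and multipliers $\eta_k,\eta_k'$. Put

$$\tau_k=|x_k'-x_k|,\quad d_k=(x_k'-x_k)/\tau_k,\quad y_k=G_k(x_k),\quad y_k'=G_k(x_k').$$

By Lemma 3.1(ii) we may assume that $d_k\to d$ and that $\eta_k,\eta_k'$ tend to multipliers $\eta,\eta'$ of $\bar x$. We use the notation of Definition 1.7 and put $J_k=\frac12(DG_k(x_k)+DG_k(x_k'))$, so that $J_k\to A$.

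Subtracting the two equations (1.3) gives

$$\nabla f_k(x_k')-\nabla f_k(x_k)=\tau_kJ_k^Tw_k+\tfrac12\big(DG_k(x_k')-DG_k(x_k)\big)^T(\eta_k+\eta_k').\tag{4.1}$$

Hence $J_k^Tw_k\to Ld$. This proves the third relation in (1.4).

The second derivatives of $G_k$ on the segment $[x_k,x_k']$ converge uniformly to $D^2G(\bar x)$. The trapezoidal rule therefore gives $u_k=J_kd_k+o(\tau_k)$. Thus $u_k\to Ad$. Since $\tau_kw_k$ is bounded, we also get

$$u_k\cdot w_k=d_k\cdot J_k^Tw_k+o(1)\to d^TLd.$$

Conversely, let the data of Definition 1.7 be given. We make both $\bar x$ and $x_k'=\bar x+\tau_kd$ stationary. Put $A_k=\frac12(DG(\bar x)+DG(x_k'))$. Then

$$G(x_k')-G(\bar x)=\tau_k(A_kd+r_k),\qquad r_k=o(\tau_k).$$

The vectors $\hat u_k=u_k-r_k$ still satisfy the first two relations in (1.4). Define

$$\hat J_k=A+(\hat u_k-Ad)d^T,\qquad e_k=(I-dd^T)(Ld-\hat J_k^Tw_k),\qquad J_k=\hat J_k+\frac{w_ke_k^T}{1+|w_k|^2}.$$

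By (1.4), $|e_k|=o(1+|w_k|)$. Hence $J_k\to A$. Moreover $J_kd=\hat u_k$, and

$$J_k^Tw_k=(\hat u_k\cdot w_k)\,d+(I-dd^T)Ld-\frac{e_k}{1+|w_k|^2}\to Ld.\tag{4.2}$$

Write $z=x-\bar x$ and set $G_k(x)=G(x)+y_k-\bar y+(J_k-A_k)z$. Then $G_k(\bar x)=y_k$ and $G_k(x_k')=y_k'$, and the mean of $DG_k$ at these two points is $J_k$. Consider the defects

$$v_k=DG_k(\bar x)^T\eta_k-\nabla f(\bar x),\qquad v_k'=DG_k(x_k')^T\eta_k'-\nabla f(x_k').$$

We have $v_k\to0$. The identity used in (4.1), together with (4.2), gives $q_k=(v_k'-v_k)/\tau_k\to0$. Put

$$f_k(x)=f(x)+v_k\cdot z+(q_k\cdot z)(d\cdot z)-\tfrac12(q_k\cdot d)(d\cdot z)^2.$$

The gradient of $f_k-f$ equals $v_k$ at $\bar x$ and $v_k'$ at $x_k'$. So both points are stationary for $\mathcal P(f_k,G_k)$. The coefficients of the polynomial perturbations tend to zero, so $\bar x$ splits. □

*Proof of Theorem 1.1.* (ii)⇒(i). There are finitely many critical levels by L1. Their number is locally constant by part (a) of the Main Theorem.

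(i)⇒(iii). Let $\mathcal O$ be an open neighbourhood in which every problem satisfies C1 and has exactly $l$ critical levels.

*Step 1: every stationary value of a problem in $\mathcal O$ is a critical level.* Take such a problem, with critical levels $c_1,\dots,c_l$, and let $t$ be any other number. Choose disjoint closed intervals centred at $t,c_1,\dots,c_l$. By Lemma 3.3, every sufficiently close problem has a critical level in each of the last $l$ intervals. It then has none in the first. By Lemma 4.1, $t$ is not a stationary value.

*Step 2: every problem in $\mathcal O$ has at most $l$ stationary points.* Suppose that one has $l+1$. Add to its objective a small compactly supported function that is constant near each of them. They remain stationary, and the constants can be chosen to make their values distinct. The new problem lies in $\mathcal O$ and contradicts Step 1.

*Step 3.* By Step 2 and L1, $\mathcal P(f,G)$ has exactly $l$ stationary points, and their values are distinct. This is C3. Suppose that one of them splits. Then some arbitrarily close problem has two stationary points near it. By Lemma 3.3 and L1, that problem also has stationary values near the other $l-1$ critical levels. This contradicts Step 2. Lemma 4.2 now gives (iii).

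(iii)⇒(ii). By Lemma 4.2 no stationary point splits. In particular, the stationary points are isolated, so there are finitely many, say $x_1,\dots,x_l$. Choose $\bar\delta>0$ such that the closed balls $\overline{B(x_i,\bar\delta)}$ are disjoint. By C3, choose disjoint intervals $[a_i,b_i]$ with $a_i<f(x_i)<b_i$.

By Lemma 3.1 there is a base neighbourhood $\mathcal O$ in which every problem satisfies C1 and has the following properties. Each stationary point lies in one of the balls $B(x_i,\bar\delta/2)$. Each of these balls contains at most one. The value of a stationary point in the $i$-th ball lies in $(a_i,b_i)$.

Apply Lemma 3.2(i) to the family (3.1) at the levels $a_i$ and $b_i$. With the five lemma, it shows that the group

$$H^*\big(\mathcal L^{b_i}(\tilde f,\tilde G),\mathcal L^{a_i}(\tilde f,\tilde G)\big)\tag{4.3}$$

is the same, up to isomorphism, for all $(\tilde f,\tilde G)\in\frac12\mathcal O$. By Lemma 4.1, some problem in $\frac12\mathcal O$ has a critical level in $(a_i,b_i)$. By L1 it has no other in $[a_i,b_i]$. So (4.3) is nonzero by L3. By L2 and L1, every problem in $\frac12\mathcal O$ therefore has exactly one stationary point in $B(x_i,\bar\delta/2)$.

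Finally, let $0<\delta\le\bar\delta/2$, and consider a perturbation that is sufficiently $C^2$-small on $B(x_i,\bar\delta)$ only. By Lemma 3.1(ii), the perturbed problem has no stationary point in $B(x_i,\bar\delta)\setminus B(x_i,\delta)$. Multiply the perturbation by a fixed cut-off function that is supported in $B(x_i,\bar\delta)$ and equals 1 on $B(x_i,\bar\delta/2)$. This gives a problem in $\frac12\mathcal O$ with the same stationary points in the smaller ball. Hence $x_i$ is strongly stable. □

## 5. Necessity of C1–C3

*Proof of the Main Theorem, part (b).* An H-equivalence preserves the number of critical levels. So, by Theorem 1.1, only C1 remains to be proved.

Since $H^*(M[G])$ is finitely generated, continuity gives a bounded open $U\supset M[G]$ such that $H^*(U)\to H^*(M[G])$ is onto. Let $\mathcal N$ be its kernel. Apply H2 at a level so high that both lower level sets are the full feasible sets. We find a neighbourhood $\mathcal O$ such that

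$$H^*(U)\to H^*(M[\tilde G])\ \text{ is onto with kernel }\mathcal N\ \text{ for all }(\tilde f,\tilde G)\in\mathcal O.\tag{5.1}$$

Suppose that $\bar x\in M[G]$, $0\ne\eta\in\Lambda(G(\bar x))$ and $DG(\bar x)^T\eta=0$. After scaling $\eta$ and rotating $\mathbb R^m$, we may assume that $\eta$ is the last unit vector. Write $y=(y',y_m)$. For small $r>0$ put

$$S=\{(x,y)\mid x\in\overline U,\ y\in[-r,r]^m,\ G(x)+y\in K\}.$$

Near $(\bar x,0)$, the diffeomorphism $(x,y)\mapsto(x,G(x)+y)$ maps $S$ onto $\mathbb R^n\times K$. Hence $(0,\eta)\in\Lambda_S(\bar x,0)$.

By Lemma 2.1 there are a linear function $\ell(x,y)=\xi\cdot x+\omega\cdot y'+y_m$ and numbers $a<b$, with $\xi,\omega,a,b$ arbitrarily small, such that

$$H^*(T,T_a)\ne0,\qquad T=S\cap\{a\le\ell\le b\},\quad T_a=S\cap\{\ell=a\}.\tag{5.2}$$

Consider the map

$$\pi=(y',\ell):T\to Q=[-r,r]^{m-1}\times[a,b].$$

For $\xi,\omega,a,b$ small enough, the bound $|y_m|\le r$ follows from the other conditions defining $T$. The fibre over $(y',\tau)$ is then identified, by projection to $x$, with

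$$\{x\in\overline U\mid G(x)+(y',\ \tau-\omega\cdot y'-\xi\cdot x)\in K\}.$$

If $r$ was chosen small enough, this is the feasible set of a problem in $\mathcal O$. In particular, $T$ projects into $U$.

Pulling classes back from $U$ gives a morphism from the constant sheaf $H^j(U)$ on $Q$ to $R^j\pi_*\mathbb Z$. By (5.1), it is onto on every stalk, and all stalks have the same kernel. Therefore $R^j\pi_*\mathbb Z$ is constant for every $j$.

Both $Q$ and its face $\{\tau=a\}$ are compact and convex. The Leray spectral sequence shows that $H^*(T)$ and $H^*(T_a)$ both restrict isomorphically to the cohomology of any fibre over that face. Hence $H^*(T,T_a)=0$, contrary to (5.2). This proves C1. □

*Proof of the Main Theorem, part (c).* By (a) and (b), it suffices to show that an H-stable problem has finite type when $K$ is semialgebraic.

Let $U$ be a ball containing $M[G]$. By polynomial approximation and a cut-off, every neighbourhood of $(f,G)$ contains a pair $(\tilde f,\tilde G)$ that is polynomial on $\overline U$. Its feasible set is compact and semialgebraic, so it has finitely generated cohomology.

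By Hardt's triviality theorem [15, Theorem 9.3.2], the function $\tilde f|M[\tilde G]$ is a trivial fibration over each component of the complement of a finite subset of $\mathbb R$. For $a\le b$ in one such component, the lower level set at $a$ is a deformation retract of that at $b$. So $\mathcal P(\tilde f,\tilde G)$ has finite type. Finite type is preserved by H-equivalence. □

## 6. The Polyhedral Case, Decidability

*Proof of Theorem 1.2(i).* Near each of its points $y$, the set $K$ agrees with $y+C_y$, where $C_y$ is a finite union of rational polyhedral cones. The cone $C_y$ depends only on the cell containing $y$ in the arrangement of the defining hyperplanes.

Subdivide $C_y$ into a rational simplicial fan. The set (2.3) for $C_y$ deformation retracts onto the subcomplex spanned by the rays $\rho$ with $\eta\cdot\rho\le0$: shrink the coefficients of the other rays to zero and normalize. Its cohomology is therefore computable and depends only on the signs of the numbers $\eta\cdot\rho$. By Lemma 2.2(ii), we can compute a description of the graph of $\Lambda$ by rational linear inequalities.

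Conditions C1 and C3 are now first-order sentences over the real numbers. So is the absence of singular directions, because the existence of sequences with (1.4) can be written as "for every $\varepsilon>0$ there are points satisfying all the limit relations within $\varepsilon$". These sentences are decidable by Tarski's theorem. By Theorem 1.1 and part (c) of the Main Theorem, their conjunction is equivalent to H-stability. □

For part (ii) we use three classical results.

1. There is a computable sequence of closed combinatorial 6-manifolds, all homology spheres, for which no algorithm decides simple connectivity (S. P. Novikov; see [16, §10] and [17]).
2. A simply connected combinatorial homology 6-sphere is a PL sphere. Removing the interior of a 6-simplex from it leaves a PL ball [18].
3. Any two PL embeddings of a compact $k$-dimensional polyhedron in $\mathbb R^{2k+2}$ differ by a compactly supported homeomorphism of $\mathbb R^{2k+2}$ [19].

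*Proof of Theorem 1.2(ii).* Take a manifold from Novikov's sequence and remove the interior of a 6-simplex. This does not change the fundamental group. Realize the remaining complex as a polyhedron $Y\subset\mathbb R^{14}$, with rational vertices on the moment curve.

For $a\in\mathbb R^{14}$ and $|t|\le1$ put $\gamma_a(t)=((1-|t|)a,\,t)\in\mathbb R^{15}$. For $X\subset\mathbb R^{14}$ let $\Sigma X$ be the union of the curves $\gamma_a$, $a\in X$. Define

$$K=\Sigma Y\cup\{q\},\qquad q=(1,0,\dots,0,1),\qquad f(x)=x_{15},\qquad G(x)=x.$$

The set $K$ is a computable finite union of rational simplices. We show that $\mathcal P(f,G)$ is structurally stable if and only if $Y$ is simply connected.

*Case 1: $\pi_1(Y)\ne1$.* For $-1<t<1$, the set $\mathcal L^t$ is homeomorphic to the cone $CY$ over $Y$. The only disconnected lower level set is $\Sigma Y\cup\{q\}$.

Lower $f$ slightly near $q$. The perturbed problem has a lower level set consisting of a copy of $CY$ and an isolated point. An equivalence would thus give a homeomorphism between $CY$ and $\Sigma Y$.

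Removing the vertex from $CY$ leaves a space with fundamental group $\pi_1(Y)$. On the other hand, $\Sigma Y$ is simply connected and remains so after removal of any point. Indeed, removing a pole leaves a contractible space, and all other points are interior or boundary points of a 7-manifold. So no equivalence exists, and the problem is not structurally stable.

*Case 2: $\pi_1(Y)=1$.* Now $Y$ is a PL ball. Choose a 6-simplex $\Delta\subset\{a\in\mathbb R^{14}\mid a_1=0\}$ with $0$ in its relative interior. Let $\theta$ be a compactly supported homeomorphism of $\mathbb R^{14}$ with $\theta(Y)=\Delta$. Let $B$ be a closed ball about $0$ whose interior contains $Y$ and the support of $\theta$. Choose a continuous function $\beta:B\to[0,1]$ that equals 1 on $Y$ and 0 on $\partial B$.

Let $(\tilde f,\tilde G)$ be close to $(f,G)$. Then $\tilde G$ is a diffeomorphism of $\mathbb R^{15}$. It maps the perturbed lower level sets onto those of $\hat f=\tilde f\circ\tilde G^{-1}$ on $K$. The function $\hat f$ is uniformly $C^1$-close to $x_{15}$, so $\hat f\circ\gamma_a$ is strictly increasing for all $a\in B$. After an increasing affine change of the levels, we have $\hat f(0,\pm1)=\pm1$ and $c=\hat f(q)>0$.

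Define

$$\Theta(\gamma_a(t))=\gamma_{\theta(a)}\big(\beta(a)\hat f(\gamma_a(t))+(1-\beta(a))t\big),\qquad a\in B,\ |t|\le1.$$

This is a homeomorphism of $\Sigma B$ that fixes its boundary. Extend it by the identity to $\mathbb R^{15}$. Then $\Theta$ fixes $q$, and it maps $\Sigma Y\cap\{\hat f\le t\}$ onto the convex set $D_t=\Sigma\Delta\cap\{x_{15}\le t\}$.

Thus one homeomorphism of $\mathbb R^{15}$ and a change of levels carry the lower level sets of any nearby problem onto the model family

$$E_c^t=D_t\quad(t<c),\qquad E_c^t=D_t\cup\{q\}\quad(t\ge c),$$

for some $c>0$. The unperturbed problem has $c=1$. It remains to construct an equivalence from the family $E_1$ to the family $E_c$.

Put $\psi(t)=t$ for $t\le0$ and $\psi(t)=ct$ for $t\ge0$. Let $V$ be the linear span of $\Sigma\Delta$, and let $o=(0,-\frac12)$. For $t\ge0$ the point $o$ lies in the interior of $D_t$ relative to $V$. Let $\mu_t$ be the Minkowski functional of $D_t-o$ on $V$.

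For $t\le0$ let $\phi_t$ be the identity. For $t\ge0$, $v\in V$ and $w\perp V$, put

$$\phi_t(o+v+w)=o+\left(\frac{\mu_t(v)}{\mu_{\psi(t)}(v)}\right)^{\max\{0,\,1-|w|\}}v+w,$$

where the middle term is zero if $v=0$. The quotient is continuous in $(t,v)$ for $v\neq0$ and positively homogeneous of degree zero in $v$. It is bounded above and bounded away from zero, and it equals 1 for $t=0$. Hence the $\phi_t$ are homeomorphisms, jointly continuous in $(t,x)$.

Each $\phi_t$ maps $D_t$ onto $D_{\psi(t)}$. It fixes $q$, since the component of $q$ orthogonal to $V$ has length 1. Therefore $\phi_t[E_1^t]=E_c^{\psi(t)}$ for all $t$, and the problem is structurally stable.

An algorithm for structural stability would thus decide simple connectivity in Novikov's sequence, which is impossible. □

## References

1. Jongen, H. Th. and Weber, G.-W. (1991), Nonlinear Optimization: Characterization of Structural Stability, *Journal of Global Optimization* **1**, 47–64.
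2. Guddat, J. and Jongen, H. Th. (1987), Structural Stability in Nonlinear Optimization, *Optimization* **18**, 617–631.
3. Kashiwara, M. and Schapira, P. (1990), *Sheaves on Manifolds*, Springer, Berlin.
4. Kojima, M. (1980), Strongly Stable Stationary Solutions in Nonlinear Programs, in S. M. Robinson (ed.), *Analysis and Computation of Fixed Points*, Academic Press, New York.
5. Jongen, H. Th. and Rückmann, J.-J. (1998), On Stability and Deformation in Semi-Infinite Optimization, in R. Reemtsen and J.-J. Rückmann (eds.), *Semi-Infinite Programming*, Kluwer, Boston.
6. Guddat, J., Jongen, H. Th., and Rückmann, J. (1986), On Stability and Stationary Points in Nonlinear Optimization, *J. Australian Math. Soc., Series B* **28**, 36–56.
7. Jongen, H. Th., Rückmann, J.-J., and Shikhman, V. (2009), MPCC: Critical Point Theory, *SIAM Journal on Optimization* **20**, 473–484.
8. Shikhman, V. (2024), Stationarity in Nonsmooth Optimization between Geometrical Motivation and Topological Relevance, arXiv:2409.04222.
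9. Goresky, M. and MacPherson, R. (1988), *Stratified Morse Theory*, Springer, Berlin.
10. Pignoni, R. (1979), Density and Stability of Morse Functions on a Stratified Space, *Ann. Scuola Norm. Sup. Pisa (4)* **6**, 593–608.
11. Vichery, N. (2013), Homological Differential Calculus, arXiv:1310.4845.
12. Tamarkin, D. (2008), Microlocal Condition for Non-Displaceability, arXiv:0809.1584.
13. Cohen-Steiner, D., Edelsbrunner, H., and Harer, J. (2007), Stability of Persistence Diagrams, *Discrete and Computational Geometry* **37**, 103–120.
14. Klatte, D. and Kummer, B. (2002), *Nonsmooth Equations in Optimization*, Kluwer, Dordrecht.
15. Bochnak, J., Coste, M., and Roy, M.-F. (1998), *Real Algebraic Geometry*, Springer, Berlin.
16. Volodin, I. A., Kuznetsov, V. E., and Fomenko, A. T. (1974), The Problem of Discriminating Algorithmically the Standard Three-Dimensional Sphere, *Russian Mathematical Surveys* **29**(5), 71–172.
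17. Chernavsky, A. V. and Leksine, V. P. (2006), Unrecognizability of Manifolds, *Annals of Pure and Applied Logic* **141**, 325–335.
18. Rourke, C. P. and Sanderson, B. J. (1972), *Introduction to Piecewise-Linear Topology*, Springer, Berlin.
19. Bing, R. H. and Kister, J. M. (1964), Taming Complexes in Hyperplanes, *Duke Mathematical Journal* **31**, 491–511.
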